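# Large Gradient Steps Make the Capped Least Squares Support Vector Machine Robust to Adversarial Outliers in Any Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Capped losses are meant to protect a support vector machine from outliers. However, outliers with corrupted features can create a bad local minimum at which no sample is capped. We prove that a large step size removes this defect for the squared member of the capped asymmetric elastic net family of Qi and Yang. We write the objective with one weight per sample and run projected gradient descent, with a constant step in the classifier, a small step in the weights and a tiny random perturbation. Suppose that an $\varepsilon$ fraction of the data is arbitrary, that the second moment matrix of the rest has a known bound, and that the cap is high enough relative to the clean losses and the ridge parameter. Then, from any starting point, the averaged iterate has root mean square error $O(\sqrt\varepsilon)$ after polynomially many steps, with a constant free of the dimension. No eigenvector or covariance estimate is computed. For a variant that caps the accumulated loss, we bound the bias in terms of the step size and give a matching example. For isotropic sub-Gaussian features in dimension $p$ and $n\gtrsim p/\varepsilon^2$ samples, a step just below the clean stability limit gives error $O(\varepsilon\log(1/\varepsilon))$. Small steps and exact DC iterations can fail completely.

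## 1. Introduction

The support vector machine (SVM) [1] has been equipped with many losses designed for noisy data. The ramp loss [2] limits the cost of an outlier, and the pinball loss [3] also charges samples with large margins. Qi and Yang [4] joined the two ideas in the capped asymmetric elastic net (CaEN) loss. They minimized it by a difference of convex functions (DC) procedure with an inner gradient loop. Their main theoretical aim was to explain why such a nonconvex classifier is robust, and their tool was the influence function.

That analysis leaves a gap. It concerns an infinitesimal perturbation of a global minimizer, and the resulting bound [4, equation (35)] grows with the norm of the outlier. A user has a local algorithm and a fixed fraction of bad samples. Algorithms that discard samples of large loss have guarantees when only the responses are corrupted [5–7]. When features are corrupted too, the outliers can pull the fit until their own losses look ordinary.

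Algorithmic robust statistics deals with this by adding a spectral step, which finds directions of excessive variance and removes the samples responsible [8, 9]. Such filters give dimension-free errors for SVMs and regression [10–13]. Gradient methods have also been analyzed [14–16], but they optimize spectral criteria of a weighted covariance matrix. This leaves the question behind the capped loss literature: can descent on the capped loss itself be robust in high dimension?

We show that it can, provided that the step is large. Outliers that bias a least squares fit must also make it sharp. A large step is unstable at a sharp point, so the iterates oscillate. The oscillation raises the losses of the outliers, and the cap then removes them. Our contributions are as follows. Items (ii)–(iv) concern the squared member of the CaEN family.

(i) For every CaEN loss with a sufficiently high cap, we bound the bias of a stationary point by the second moment of its uncapped samples (Theorem 1).

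(ii) We prove that perturbed projected gradient descent on the weighted form of the objective has error $O(\sqrt\varepsilon)$ from every starting point, for a fixed ridge parameter and a sufficiently high fixed cap (Theorem 2). Its value is also within $O(\varepsilon)$ of the global minimum. The only condition on the clean features is a second moment bound, under which $\sqrt\varepsilon$ is optimal.

(iii) Let $\delta$ be the amount by which $2/(\text{step size})$ exceeds the bound on the clean curvature. When the accumulated loss is capped, the bias is of order at most $\sqrt{\varepsilon\delta}$ for a fixed cap and nearly isotropic clean data that are stable under deletions (Theorem 3). Isotropic sub-Gaussian features give $O(\varepsilon\log(1/\varepsilon))$ (Corollary 1).

(iv) Examples show that the order $\sqrt{\varepsilon\delta}$ is attained, that exact DC iterations can misclassify half of the clean data, and that the algorithm can be more accurate than the global minimizer.

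To our knowledge, these are the first dimension-free guarantees against corrupted features for a method that selects samples by their training losses alone. Explicit filters already reach the rates $\sqrt\varepsilon$ and $\varepsilon\log(1/\varepsilon)$, and some are much faster [11–13]. What is new is that the optimizer reaches them without a filter.

Several ideas are borrowed. That instability can reduce sharpness is known as the catapult or edge of stability effect [17, 18]. Damian, Nichani and Lee [19] analyzed it under assumptions on the trajectory, whereas we assume nothing about the trajectory. Losses averaged along a run with cyclic step sizes were used empirically to detect label errors in [20]. The comparison between the damage to outliers and the damage to clean samples follows the logic of filtering [8, 9].

Section 2 gives the background, and Section 3 states the algorithm. Section 4 proves its properties, Section 5 gives the examples, and Section 6 concludes.

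## 2. Background

The data are $(x_i,y_i)\in\mathbb R^p\times\{\pm1\}$, $i=1,\dots,n$. Norms are Euclidean for vectors and spectral for matrices. Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change from line to line.

### 2.1. SVM with CaEN Loss

For $\theta,\tau\in[0,1]$, the asymmetric elastic net loss is the convex function

$$
l(u)=\begin{cases}\frac\theta2u^2+(1-\theta)u,&u\ge0,\\ \tau\left(\frac\theta2u^2-(1-\theta)u\right),&u<0.\end{cases}
$$

Put $u_i(w)=1-y_iw^Tx_i$. The CaENSVM [4] with cap $s>0$ minimizes

$$
\mathcal J(w)=\frac\lambda2\|w\|^2+\frac1n\sum_{i=1}^n\min\{l(u_i(w)),s\}.\tag{1}
$$

We call $w$ *stationary* if

$$
\lambda w=\frac1n\sum_i q_ia_iy_ix_i,\qquad a_i\in\partial l(u_i(w)),\quad q_i\in[0,1],\tag{2}
$$

where $q_i=1$ if $l(u_i(w))<s$ and $q_i=0$ if $l(u_i(w))>s$. Fixed points of the DC algorithm are stationary. Training on a subset $S$ means setting $q_i=0$ outside $S$.

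### 2.2. Adversarial Contamination

For $A\subseteq\{1,\dots,n\}$ and $q\in[0,1]^n$, let

$$
W_A(q)=\frac1n\sum_{i\in A}q_ix_ix_i^T.
$$

We omit $q$ when all weights equal one, and we omit $A$ when it is the whole sample. The following assumption is in force throughout.

**Assumption 1.** The sample is the disjoint union of unknown sets $G$ and $O$, with $|O|\le\varepsilon n$ for some $\varepsilon\in(0,1)$ and $W_G\preceq I$. Moreover, $0\le\lambda\le1$.

Any known bound on $W_G$ can be brought to this form by rescaling. The outliers in $O$ are arbitrary and may depend on the clean samples in $G$. They are fixed before the algorithm draws its random numbers.

## 3. Large Step Training of the Capped Least Squares SVM

### 3.1. The Weighted Model

Except in Section 4.1, we take $\theta=\tau=1$. The uncapped loss of sample $i$ is then

$$
\ell_i(w)=\tfrac12(w^Tx_i-y_i)^2.
$$

Our results for this loss hold for all $y_i\in[-1,1]$, so they also cover regression with bounded responses. Define

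$$
L_A(w,q)=\frac1n\sum_{i\in A}q_i\ell_i(w),\qquad F_A(w,q)=\frac\lambda2\|w\|^2+L_A(w,q).
$$

Gradients are taken in $w$. The Cauchy–Schwarz inequality gives

$$
\|\nabla L_A(w,q)\|^2\le2\|W_A(q)\|\,L_A(w,q).\tag{3}
$$

As in [21], the cap can be expressed through weights:

$$
\mathcal J(w)=\min_{q\in[0,1]^n}J(w,q),\qquad J(w,q)=F(w,q)+\frac sn\sum_i(1-q_i).\tag{4}
$$

### 3.2. The Algorithm

Let $B$ be a large integer, and let $\Pi$ be the projection onto the ball of radius $B$. A projection of this kind appears in Pegasos [22], and small perturbations are a standard way to leave unstable points [23]. We use two rules for the weights.

*Gradient rule.* Take $T=B^{11}$ and any $q_0\in[0,1]^n$. Set

$$
q_{t+1,i}=\operatorname{clip}_{[0,1]}\left(q_{t,i}-B^{-10}(\ell_i(w_t)-s)\right).\tag{5}
$$

With this rule, Algorithm 1 is perturbed projected gradient descent on $J$, with one step size for $w$ and another for $q$.

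*Budget rule.* Take $T=nB^3$. Set

$$
q_{t,i}=\mathbf 1\Big\{\sum_{j=0}^t\ell_i(w_j)<sT\Big\}.\tag{6}
$$

This rule applies the cap to the accumulated loss.

> **Algorithm 1:** Large step gradient descent with a capped loss.
>
> **Require:** the data, $\lambda$, $s$, $\delta>0$, $B$, a point $w_0$ with $\|w_0\|\le B$, and one of the two rules.
>
> **Ensure:** a classifier $\bar w$.
>
> 1. Set $\gamma=2/(1+\lambda+\delta)$.
> 2. **For** $t=0,\dots,T-1$, compute $q_t$, draw $\zeta_t$ independently and uniformly from the ball of radius $B^{-2}$, and set
> $$w_{t+1}=\Pi\big(w_t-\gamma\nabla F(w_t,q_t)+\zeta_t\big).$$
> 3. **Return** $\bar w=T^{-1}\sum_{t<T}w_t$.

Each result below involves a curvature parameter $\kappa\in(0,1+\lambda]$. Put

$$
V=\frac{\varepsilon s(1+\delta)^2}{\delta\kappa^2},\qquad Q=\max\Big\{2,s,\frac1s,\delta,\frac1\delta,\frac1\varepsilon,\frac1\kappa,\log(np)\Big\}.
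$$

For the gradient rule, also include $p$ and $\max_i\|x_i\|$ in this maximum. **We always assume $B\ge Q^{C_1}$ for a sufficiently large absolute constant $C_1$.** Thus a factor $Q^C\log B$ is smaller than each fixed positive power of $B$ used below.

With $B=\lceil Q^{C_1}\rceil$, both rules take polynomially many steps. The budget rule takes $nQ^{O(1)}$ steps, whatever the norms of the outliers. We have not optimized the exponents.

## 4. Properties of the Method

### 4.1. Flat Stationary Points

In this subsection, $\theta$ and $\tau$ are arbitrary. Let $M$ be the largest absolute value of a subgradient of $l$ on $\{l\le s\}$.

**Theorem 1.** *Let $\lambda>0$, and let $w^*$ solve the uncapped problem on $G$, so that*

$$
\lambda w^*=\frac1n\sum_{i\in G}a_i^*y_ix_i,\qquad a_i^*\in\partial l(u_i(w^*)).
$$

*Suppose that $|a_i^*|\le M_*$ and that $l(u)<s$ whenever $|u-u_i(w^*)|<2M_*/\lambda$ for some $i\in G$. Then every stationary point $w$ for a training set $S$, with weights $q$ as in (2), satisfies*

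$$
\|w-w^*\|\le\frac2\lambda\left(M\sqrt{\varepsilon\|W(q)\|}+M_*\sqrt{|G\setminus S|/n}\right).
$$

*Proof.* Put $e=w-w^*$ and $v_i=y_ix_i^Te=u_i(w^*)-u_i(w)$. Subtracting the optimality conditions gives

$$
\lambda\|e\|^2=\frac1n\sum_Gq_i(a_i-a_i^*)v_i-\frac1n\sum_G(1-q_i)a_i^*v_i+\frac1n\sum_Oq_ia_iv_i.
$$

The first sum is nonpositive because $l$ is convex.

If $i\in G\cap S$ and $q_i<1$, then $|v_i|\ge2M_*/\lambda$, so $|a_i^*v_i|\le\lambda v_i^2/2$. These indices contribute at most $\lambda\|e\|^2/2$ to the second term. By Cauchy–Schwarz, the indices in $G\setminus S$ contribute at most $M_*\sqrt{|G\setminus S|/n}\,\|e\|$, and the third term is at most $M\sqrt{\varepsilon\|W(q)\|}\,\|e\|$. Rearranging proves the bound. □

**Remark 1.** Suppose that $\theta,\tau>0$ and that no sample lies at a kink. The Hessian of (1), which is the sample version of the matrix $W_0$ in the influence function of [4], then dominates $\theta\tau W(q)$. In the setting of Theorem 1, a small Hessian therefore certifies a small bias.

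This uses the shape of the CaEN loss, which is curved wherever it has a slope. The ramp loss, and every nonconstant bounded $C^2$ loss, has a point with nonzero slope and zero curvature. Outliers placed at that margin can add a large gradient orthogonal to $w$ and nothing to the Hessian.

### 4.2. The Trajectory

Algorithm 1 need not converge, so we study its whole trajectory. Write $\Delta_t=w_{t+1}-w_t$. We call a time $t$

- *projected* if $\Pi$ changes its argument at that step;
- *sharp* if $\|W(q_t)\|>1+2\delta$;
- *regular* if it is neither.

The first lemma bounds the total oscillation by the loss that the outliers can incur before they are capped.

**Lemma 1.** *Under either rule,*

$$
\sum_{t<T}L_O(w_t,q_t)\le2\varepsilon sT,\qquad\sum_{t<T}\|\Delta_t\|^2\le\frac{10\varepsilon sT}\delta.\tag{7}
$$

*Under the budget rule, the first bound improves to $\varepsilon sT$.*

*Proof.* For the budget rule, (6) gives $\sum_{t\le T}q_{t,i}\ell_i(w_t)\le sT$ for every $i$.

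For the gradient rule, we use the usual regret argument [24]. Put $\eta=B^{-10}$ and note that $|\ell_i-s|\le B^3$ on the ball. For $v\in[0,1]$,

$$
(q_{t+1,i}-v)^2\le(q_{t,i}-v)^2-2\eta(q_{t,i}-v)(\ell_i(w_t)-s)+\eta^2B^6.
$$

Summation yields

$$
\sum_{t<T}(q_{t,i}-v)(\ell_i(w_t)-s)\le\frac1{2\eta}+\frac{\eta B^6T}2\le\frac TB.\tag{8}
$$

Taking $v=0$ gives $\sum_{t<T}L_O(w_t,q_t)\le\varepsilon T(s+1/B)$. This proves the first bound.

For the second bound, the projection inequality gives

$$
\|\Delta_t\|^2+\gamma\nabla F(w_t,q_t)^T\Delta_t\le\zeta_t^T\Delta_t\le2/B.
$$

If $r$ and $r'$ are the residuals of one sample at $w_t$ and $w_{t+1}$, then $r(r-r')\le\frac32r^2+\frac12r'^2$. Hence

$$
-\nabla L_O(w_t,q_t)^T\Delta_t\le3L_O(w_t,q_t)+L_O(w_{t+1},q_t).
$$

The Hessian of $F_G$ is at most $(1+\lambda)I$, and $1/\gamma-(1+\lambda)/2=\delta/2$. Expanding $F_G$ along the step therefore gives

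$$
\frac\delta2\|\Delta_t\|^2\le F_G(w_t,q_t)-F_G(w_{t+1},q_t)+3L_O(w_t,q_t)+L_O(w_{t+1},q_t)+\frac2{\gamma B}.\tag{9}
$$

Note that $0\le F_G\le3B^2$ on the ball. We now replace $q_t$ by $q_{t+1}$ in the two terms evaluated at $w_{t+1}$.

Under the gradient rule, each weight changes by at most $B^{-7}$, so the replacement costs at most $B^{-4}$ per step. Also $L_O(w_T,q_T)\le B^3$.

Under the budget rule, the replacement is free except at the steps where $q$ changes, of which there are at most $n$. At those steps we use, instead of (9), the trivial bound

$$
\frac\delta2\|\Delta_t\|^2\le F_G(w_t,q_t)-F_G(w_{t+1},q_{t+1})+(3+2\delta)B^2.
$$

In both cases the terms in $F_G$ telescope, and

$$
\frac\delta2\sum_{t<T}\|\Delta_t\|^2\le4\varepsilon sT+Q^CT/B\le5\varepsilon sT.\qquad\square
$$

**Lemma 2.** *Suppose that $\lambda I+W(q_t)\succeq\kappa I$. If $t$ is projected, then $\|\Delta_t\|\ge\gamma\kappa B/8$. Whether or not $t$ is projected,*

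$$
\|w_t\|\le\kappa^{-1/2}+\frac{8(\|\Delta_t\|+B^{-2})}{\gamma\kappa}.\tag{10}
$$

*Proof.* Let $H=\lambda I+W(q_t)$, and let $v$ minimize $F(\cdot,q_t)$. Then

$$
v^THv=\frac1n\sum_iq_{t,i}y_ix_i^Tv\le(v^THv)^{1/2},
$$

so $\|v\|\le\kappa^{-1/2}\le B/4$. With $d=w_t-v$, the update reads

$$
\gamma Hd+\vartheta w_{t+1}=\zeta_t-\Delta_t,
$$

where $\vartheta\ge0$, and $\vartheta=0$ unless $t$ is projected. If $\vartheta=0$, this proves (10).

Suppose that $t$ is projected and $\|\Delta_t\|<\gamma\kappa B/8$. Since $\gamma\kappa\le2$, we have $\|d-w_{t+1}\|\le B/2$, while $\|w_{t+1}\|=B$. Thus $d^Tw_{t+1}\ge0$ and $\|d\|\ge B/2$. Taking the inner product of the update with $d$ gives

$$
\gamma\kappa B/2\le B^{-2}+\gamma\kappa B/8,
$$

which is false for our $B$. This proves the first claim. For projected times, (10) then follows from $\|w_t\|\le B$. □

The next lemma shows that the algorithm spends little time at sharp weights.

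**Lemma 3.** *Let $t_*\le T$ be a possibly random time such that $\lambda I+W_G(q_t)\succeq\kappa I$ for all $t<t_*$. Among the times $t<t_*$, let $P$ count the projected ones and $N$ the nonregular ones. Then $P\le CVT/B^2$. Under the gradient rule, $\mathbb EN\le T/B$. Under the budget rule, $N\le T/B$ with probability at least $1-1/B$.*

*Proof.* The bound on $P$ follows from Lemmas 1 and 2 and $1/\gamma\le1+\delta$.

Let $K$ be the least integer with $(1+\gamma\delta)^{K-1}\ge2npB^7$, so that $K\le Q^C\log B$. Call $t\le T-K$ *unlucky* if it is sharp and none of the times $t,\dots,t+K-1$ is projected. Under the budget rule, require also that $q$ be constant at these times.

Fix $t$ and condition on $\zeta_0,\dots,\zeta_{t-1}$, which determine $w_t$ and $q_t$. Suppose that $t$ is sharp, and let $z$ be a top unit eigenvector of $W(q_t)$. Then

$$
\rho:=1-\gamma(\lambda+\|W(q_t)\|)<-1-\gamma\delta.
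$$

If $t$ is unlucky, then for $0\le j<K$,

$$
z^Tw_{t+j+1}=\rho\,z^Tw_{t+j}+f+z^T\zeta_{t+j}+r_j.
$$

Here $f$ is determined by $q_t$ and $z$, and $r_j$ accounts for the change of weights since time $t$. Under the budget rule, $r_j=0$. Under the gradient rule, $|r_j|\le\gamma KB^{-7}Q(QB+1)\le B^{-5}$.

Solving the recursion gives

$$
\rho^{1-K}z^Tw_{t+K}=z^T\zeta_t+Z+\sum_{j<K}\rho^{-j}r_j,
$$

where $Z$ is an explicit function of the past and of $\zeta_{t+1},\dots,\zeta_{t+K-1}$. In particular, $Z$ is independent of $\zeta_t$. The left side has absolute value at most $1/(2npB^6)$.

An unlucky time therefore forces $|z^T\zeta_t+Z|\le1/(2npB^6)$ under the budget rule, and $|z^T\zeta_t+Z|\le2B^{-4}$ under the gradient rule. The density of $z^T\zeta_t$ is at most $\sqrt p\,B^2$. Hence $t$ is unlucky with probability at most $1/(nB^4)$ and $4\sqrt p/B^2$, respectively.

Let $U$ be the number of unlucky times. Under the budget rule, $U=0$ with probability at least $1-1/B$. Under the gradient rule, $\mathbb EU\le T/(2B)$.

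Every other sharp time $t<t_*$ is followed within $K$ steps by a projected time before $t_*$, by a change of weights under the budget rule, or by $t_*$. Thus

$$
N\le U+(K+1)P+K(n'+1),
$$

where $n'=n$ for the budget rule and $n'=0$ for the gradient rule. The last two terms total at most $Q^CT\log B/B^2\le T/(2B)$. □

**Lemma 4.** *In the setting of Lemma 3, fix any $w^*$ and put $e_t=w_t-w^*$ and $b_t=\|\nabla F_G(w^*,q_t)\|$. Then*

$$
\sum_{t<t_*}\|e_t\|^2\le C\Big(VT+\frac N\kappa+\frac1{\kappa^2}\sum_{t<t_*}b_t^2\Big).\tag{11}
$$

*Proof.* Put $H_t=\lambda I+W_G(q_t)$. At a regular time, the update gives

$$
H_te_t=\frac{\zeta_t-\Delta_t}\gamma-\nabla F_G(w^*,q_t)-\nabla L_O(w_t,q_t).\tag{12}
$$

By (3), the last term has squared norm at most $2(1+2\delta)L_O(w_t,q_t)$.

At any other time, use $\|e_t\|\le\|w_t\|+\|w^*\|$ and (10). The minimizer of $F_G(\cdot,q_t)$ has norm at most $\kappa^{-1/2}$, as in Lemma 2. Hence $\|w^*\|\le\kappa^{-1/2}+b_t/\kappa$.

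Square these bounds, sum over $t$, and apply (7) together with $1+2\delta\le2(1+\delta)^2/\delta$. □

### 4.3. Robustness of Gradient Descent

**Theorem 2.** *There is an absolute constant $C_0$ for which the following holds. Let $\kappa=\lambda>0$, and suppose that $w^*$ and $h>0$ satisfy*

$$
\ell_i(w^*)\le h\quad(i\in G),\qquad\|\nabla F_G(w^*)\|^2\le2\varepsilon h.\tag{13}
$$

*If $s\ge C_0h/\lambda^2$, then Algorithm 1 with the gradient rule satisfies, from every starting point,*

$$
\mathbb E\|\bar w-w^*\|^2\le\frac1T\sum_{t<T}\mathbb E\|w_t-w^*\|^2\le CV,\qquad\mathbb E\mathcal J(\bar w)\le\min\mathcal J+CV.
$$

*In particular, the step $\gamma=2/(2+\lambda)$ gives $V=4\varepsilon s/\lambda^2$.*

*Proof.* We may take $t_*=T$ in Lemmas 3 and 4. Let $d_t=n^{-1}\sum_G(1-q_{t,i})$ be the clean weight missing at time $t$. By (3) and (13),

$$
b_t^2\le\big(\sqrt{2\varepsilon h}+\sqrt{2hd_t}\big)^2\le4h(\varepsilon+d_t).\tag{14}
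$$

Since $s\ge4h$, every $i\in G$ satisfies

$$
\ell_i(w_t)\le2\ell_i(w^*)+(x_i^Te_t)^2\le\frac s2+(x_i^Te_t)^2.\tag{15}
$$

Put $E=\sum_{t<T}\|e_t\|^2$. Apply (8) with $v=1$, insert (15), sum over $G$ and divide by $n$. This gives

$$
\frac s2\sum_{t<T}d_t\le E+\frac TB.
$$

Substitution into (11) yields

$$
E\le C\Big(VT+\frac N\lambda+\frac{4h\varepsilon T}{\lambda^2}+\frac{8h}{\lambda^2s}\Big(E+\frac TB\Big)\Big).
$$

For large $C_0$, the coefficient of $E$ on the right is at most $1/2$. Taking expectations and using Lemma 3 gives $\mathbb EE\le CVT$. Jensen's inequality gives the bound for $\bar w$.

It remains to bound the objective. Fix any $w$, and put $D=\{i\in G:\ell_i(w)>s\}$ and $d=|D|/n$. Strong convexity of $F_{G\setminus D}$ and the argument for (14) give

$$
\begin{aligned}
\mathcal J(w)&\ge F_{G\setminus D}(w)+sd\\
&\ge F_G(w^*)-hd-\frac{2h(\varepsilon+d)}\lambda+sd\ \ge\ F_G(w^*)-\frac{2h\varepsilon}\lambda.
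\end{aligned}
$$

On the other hand,

$$
\mathcal J(\bar w)\le F_G(\bar w)+\varepsilon s\le F_G(w^*)+\varepsilon h+\tfrac32\|\bar w-w^*\|^2+\varepsilon s.
$$

Subtracting and taking expectations completes the proof. □

**Remark 2.** Condition (13) allows unbounded clean losses. Let $w^*$ minimize $F_{G_0}$ for a clean set $G_0$ of at least $(1-\varepsilon/2)n$ samples with $W_{G_0}\preceq I$. Choose $h$ so that the clean losses exceeding $h$ sum to at most $\varepsilon hn/2$. There are at most $\varepsilon n/2$ such samples. Moving them to $O$ gives (13), by (3).

### 4.4. The Step Size Controls the Bias

As $\delta$ decreases to zero, the bound $V$ on the oscillation grows. However, less curvature is then left for the outliers, and averaging removes the oscillation.

**Theorem 3.** *There is an absolute constant $C_0$ for which the following holds. Suppose that $\ell_i(w^*)\le s/4$ for all $i\in G$. Let $m\ge1$ be an integer, and let $\nu>0$, $\mu\in[0,1]$ and $b\ge0$ be such that every $A\subseteq G$ with $|A|\le m$ satisfies*

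$$
W_A\preceq\nu I,\qquad W_{G\setminus A}\succeq\mu I,\qquad\|\nabla F_{G\setminus A}(w^*)\|\le b.\tag{16}
$$

*Assume that $\kappa=\lambda+\mu>0$ and*

$$
C_0\,\nu\,(V+b^2/\kappa^2)\le sm/n.\tag{17}
$$

*Run Algorithm 1 with the budget rule, and let $S=\{i:q_{T-1,i}=1\}$. With probability at least $1-1/B$, we have $|G\setminus S|<m$, $\|W_S\|\le1+2\delta$, and*

$$
\|\bar w-w^*\|\le\frac2\kappa\left(b+\sqrt{\varepsilon s\,(1-\mu+2\delta)}\right).\tag{18}
$$

*Proof.* Let $t_*$ be the first $t<T$ at which at least $m$ clean samples have weight zero, and let $t_*=T$ if there is none. By (16), Lemmas 3 and 4 apply with $b_t\le b$. We work on the event $N\le T/B$. The single term $\|e_{t_*}\|^2$ is at most $3(B^2+1/\kappa+b^2/\kappa^2)$, so

$$
\sum_{t\le t_*}\|e_t\|^2\le CT(V+b^2/\kappa^2).\tag{19}
$$

Suppose that $t_*<T$, and choose a set $A$ of exactly $m$ discarded clean samples. By (6) and (15), each $i\in A$ satisfies $\sum_{t\le t_*}(x_i^Te_t)^2\ge sT/2$. Therefore

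$$
\frac{smT}{2n}\le\sum_{t\le t_*}e_t^TW_Ae_t\le C\nu T(V+b^2/\kappa^2).
$$

This contradicts (17) for large $C_0$. Hence $t_*=T$ and $|G\setminus S|<m$. Since $N<T$, some time is regular. The weights only decrease, so $\|W_S\|\le1+2\delta$.

To prove (18), put $\omega=1-\mu+2\delta$. At every regular time,

$$
W_O(q_t)=W(q_t)-W_G(q_t)\preceq\omega I.
$$

By (3), Lemma 1 and Cauchy–Schwarz,

$$
\frac1T\sum_{t\text{ regular}}\|\nabla L_O(w_t,q_t)\|\le\sqrt{2\omega\varepsilon s}.
$$

Sharpness depends only on the weights. The regular times therefore split into at most $n+P+1$ intervals on which $q_t$, and hence $H_t$, is constant. On each interval, the sum of $H_t^{-1}\Delta_t$ telescopes and has norm at most $2B/\kappa$.

Multiply (12) by $H_t^{-1}$ and sum over the regular times. For the other times, use Cauchy–Schwarz and (19). We obtain

$$
\|\bar w-w^*\|\le\frac{b+\sqrt{2\omega\varepsilon s}}\kappa+\frac{B^{-2}}{\gamma\kappa}+\frac{2B(n+P+1)}{\gamma\kappa T}+C\sqrt{\frac{V+b^2/\kappa^2}B}.
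$$

Since $n=T/B^3$ and $P\le CVT/B^2$, the last three terms total at most $(Q^C+Cb/\kappa)/\sqrt B$. As $\omega\ge2\delta$, this is at most $(b+(2-\sqrt2)\sqrt{\omega\varepsilon s})/\kappa$ for our $B$. □

**Corollary 1.** *Let $(x,y)$ satisfy $|y|\le1$ and $\mu_0I\preceq\mathbb Exx^T\preceq I$ with $\mu_0>0$, and let $x$ have sub-Gaussian norm at most $K_0$. Put $w^*=(\mathbb Exx^T)^{-1}\mathbb E[yx]$. An adversary inspects $n$ independent samples and replaces at most $\varepsilon n$ of them, keeping the responses in $[-1,1]$.*

*There are constants $c,C,C'$, depending only on $K_0$ and $\mu_0$, with the following property. Suppose that*

$$
\varepsilon\le c,\qquad n\ge Cp/\varepsilon^2,\qquad s=C\log(1/\varepsilon),\qquad C\varepsilon\log(1/\varepsilon)\le\delta\le1.
$$

*Run the budget rule with $\lambda=0$ on the features divided by $\sqrt{1+\varepsilon}$. With probability at least $1-1/B-C'e^{-p}$,*

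$$
\|\bar w-w^*\|\le C'\sqrt{\varepsilon\log(1/\varepsilon)\,(1-\mu_0+\delta)}.
$$

*For $\mu_0=1$ and the smallest allowed $\delta$, the error is $O(\varepsilon\log(1/\varepsilon))$.*

*Proof.* Constants in this proof may depend on $K_0$ and $\mu_0$. We use the standard bound that the empirical second moment of $k$ such vectors deviates from its mean by $O(\sqrt{(p+t)/k}+(p+t)/k)$ with probability at least $1-2e^{-t}$, and the corresponding bound for means [25]. With probability at least $1-C'e^{-p}$, the original sample has three properties.

- Its empirical versions of $\mathbb Exx^T$ and $\mathbb E[yx]$ have error at most $\varepsilon$.
- Every subset $A'$ of at most $4\varepsilon n$ samples has $\|W_{A'}\|\le\nu$, where $\nu\asymp\varepsilon\log(1/\varepsilon)$. This follows by a union bound over subsets.
- At most $\varepsilon n$ samples have $\ell_i(w^*)>s/4$. This follows from the sub-Gaussian tail of the residual and Chernoff's inequality.

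Rescale the features, and multiply $w^*$ by $\sqrt{1+\varepsilon}$. This preserves the residuals and moves $w^*$ by $O(\varepsilon)$. Let $G$ consist of the unreplaced samples with loss at most $s/4$. Assumption 1 then holds with $2\varepsilon$ in place of $\varepsilon$.

Take $m=\lceil\varepsilon n\rceil$. Each set $G\setminus A$ in (16) is the original sample minus a set $A'$ of size at most $4\varepsilon n$, and

$$
\|\nabla L_{A'}(w^*)\|\le\nu\|w^*\|+\sqrt{4\varepsilon\nu}.
$$

Thus (16) holds with $\mu=\mu_0-O(\nu)$ and $b=O(\nu)$. The left side of (17) is $O(\varepsilon s\nu/\delta+\nu^3)$, which is at most $\varepsilon s$ for large $C$ and small $c$. Now apply (18). □

**Remark 3.** The set $S$ from Theorem 3 serves the whole CaEN family, as the output of an explicit filter does in [12]. Every choice of weights on $S$ has $\|W(q)\|\le1+2\delta$. Under the cap condition of Theorem 1, that theorem therefore gives a dimension-free bound for every DC fixed point trained on $S$, for all $\theta$ and $\tau$.

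## 5. Synthetic Examples

The following examples are solved exactly. We list each sample by the vector $y_ix_i$, and we write $\mathbf e_1,\mathbf e_2$ for coordinate vectors. Take $\varepsilon\le1/4$ and $s\ge1$, and assume that all counts are integers.

In Cases 1 and 2, the $(1-\varepsilon)n$ clean samples run through $\{1\}\times\{\pm1\}^{p-1}$ equally often, with $p\ge2$. Then $W_G=(1-\varepsilon)I$, and the clean solution is $w^*=a\mathbf e_1$, where

$$
a=\frac{1-\varepsilon}{1-\varepsilon+\lambda}\in[3/7,1].
$$

**Case 1: Small steps and exact DC iterations fail.** For $\beta\in(0,1)$, put

$$
w^\circ=a(1-\beta^2)\mathbf e_1+a\beta\sqrt{1-\beta^2}\,\mathbf e_2,\qquad\xi=\frac{1-\varepsilon+\lambda}\varepsilon\,(w^\circ-w^*).
$$

Add $\varepsilon n$ copies of $\xi$. Direct calculation gives

$$
\|w^\circ-w^*\|=a\beta,\qquad\xi^Tw^\circ=0,\qquad\|\xi\|\le\beta/\varepsilon.
$$

At $w^\circ$, the gradient of $F_G$ is $\varepsilon\xi$ and that of $L_O$ is $-\varepsilon\xi$. Hence $w^\circ$ is the uncapped solution on the contaminated data.

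All margins at $w^\circ$ lie in $[(1-\sqrt2)/2,(1+\sqrt2)/2]$, so all losses are below $3/4$. Thus $w^\circ$ is a strict local minimizer of (1), and the exact DC algorithm started at zero reaches it in one step and stays there. For $\beta^2>1/2$, it misclassifies half of the clean samples. If $p\ge\varepsilon^{-2}$, the outliers are no longer than the clean samples.

Now suppose that $\beta^2\le\varepsilon\delta$. The eigenvalues of $\lambda I+W$ lie in $[\lambda+1-\varepsilon,\lambda+1-\varepsilon+\delta]\subset(0,2/\gamma)$, so the gradient map with unit weights is a contraction. Start Algorithm 1 at $w^\circ$ with unit weights. For large $B$, the iterates stay within $O(B^{-2})$ of $w^\circ$, and neither rule changes a weight. As $B\to\infty$, we therefore obtain a bias of

$$
a\min\{0.9,\sqrt{\varepsilon\delta}\}.\tag{20}
$$

In particular, steps $\gamma\le\varepsilon$ allow a bias of constant order.

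For $p=2$ and $\lambda=0$, condition (16) holds with $m=\varepsilon n$, $\nu=2\varepsilon$, $\mu=1-3\varepsilon$ and $b=0$. For fixed $s$ and small $\varepsilon$, Theorem 3 then gives $O(\sqrt{\varepsilon\delta})$ throughout $C\varepsilon\le\delta\le c/\varepsilon$. By (20), this is the exact order of the worst bias over outliers and starting points in that range.

**Case 2: The global minimizer can be less accurate.** Keep $p=2$ and $\lambda=0$, and add instead $\varepsilon n$ copies of $2\mathbf e_2/\sqrt\varepsilon$. At $\mathbf e_1+\sqrt\varepsilon\,\mathbf e_2/2$, the objective is at most $\varepsilon/8$. Every global minimizer must therefore give the outliers a loss of at most $1/8$, so its second coordinate is at least $\sqrt\varepsilon/4$. Bias of this order is familiar for bounded regression losses [26].

On the same data, with fixed $s$ and small $\varepsilon$, Theorem 3 with $\delta=C\varepsilon$ gives error $O(\varepsilon)$.

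**Case 3: Second moments alone allow no better rate than $\sqrt\varepsilon$.** Take $(1-2\varepsilon)n$ copies of $\mathbf e_1$ and $\varepsilon n$ copies of each of $\pm\mathbf e_2/\sqrt\varepsilon$. Either of the last two groups may be declared to be $O$. Both choices satisfy Assumption 1, and their clean solutions satisfy (13) with $h=1/2$.

The second coordinates of these solutions are $\pm\sqrt\varepsilon/(1+\lambda)$. Every estimator therefore has root mean square error at least $\sqrt\varepsilon/2$ for one of the two choices. For fixed $\lambda$ and $s$, the dependence on $\varepsilon$ in Theorem 2 is optimal.

## 6. Conclusion

The robustness of a capped SVM depends on how it is optimized. For the squared member of the CaEN family, exact DC iterations and small steps can remain at a solution chosen by the outliers. With a large step and a sufficiently high cap, gradient descent on the weighted form of the same objective attains the optimal dimension-free order $\sqrt\varepsilon$. When the accumulated loss is capped and the clean features are isotropic and sub-Gaussian, moving the step toward the stability limit reduces the error to $O(\varepsilon\log(1/\varepsilon))$.

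The analysis uses full gradients and a known bound on the clean second moment, and its iteration counts are large. The other CaEN losses are covered only through Theorem 1 and Remark 3, because Lemma 3 relies on linear dynamics at fixed weights. Extending that lemma to asymmetric losses and to minibatch gradients remains open.
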